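# How Far Can Robust Intervention in Networks Be Improved?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Jeong, Lim and Shin (2026), a decision maker knows the mean and variance of each network link and intervenes optimally against the worst correlation among links. We evaluate this robust intervention on average over targets, when the unknown correlations do not depend on the target. If the mean network is invertible, targets have full support and finite variance, and some agent has two uncertain incoming links, a linear rule does strictly better under every feasible correlation structure. We find the largest factor by which the guaranteed gain can be raised when each agent has at most $d$ uncertain incoming links. It is exactly $d$ for general targets, and exactly $1+2(d-1)/\pi$ for centered Gaussian targets and a zero reference allocation. It is $(1+o(1))\,d/(2\log d)$ for Gaussian targets when costs are separable and relative link uncertainty is bounded below. With independent standard normal targets and fixed link and cost parameters, the order $d/\log d$ is reached in every $d$-regular network with bounded neighborhood overlap. There, the robust intervention treats only a share of order $(\log d)/d$ of the agents.

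**Keywords:** robust intervention; correlation ambiguity; admissibility; sparse targeting; sharp bounds

## 1 Introduction

A public authority usually intervenes in the same network many times. Regional shortages of medical supplies change from month to month, and so do the liquidity needs of banks. The way in which links comove, by contrast, may be a lasting feature of the network that the data fail to identify. Such an authority needs a rule that maps each target into an intervention and performs well whatever that feature is.

Jeong, Lim and Shin (2026), henceforth JLS, provide a natural candidate. Their decision maker (DM) knows only the means and variances of the links. For a given target, she chooses the intervention that is best against an adversarial Nature, who aligns the link shocks with the signs of the intervention. This policy is max–min optimal if there is a single target, or if correlations can respond to the target. This paper asks how much better the DM can do when targets vary and correlations do not respond to them.

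Our first result is that the robust intervention is then *inadmissible*. Suppose the mean network is invertible, targets have full support and finite variance, and some agent has two uncertain incoming links. Then a linear rule has a strictly higher expected gain under every covariance matrix in the uncertainty set of JLS (Theorem 1). The robust intervention guards against a different correlation pattern for each target, although only one pattern can be true.

Our main result gives the largest possible improvement in the guaranteed gain, in terms of the maximal number $d$ of uncertain links entering an agent (Theorem 2). The factor is $d$ for general targets, and $1+2(d-1)/\pi$ for centered Gaussian targets and a zero reference allocation. For Gaussian targets it falls to $(1+o(1))\,d/(2\log d)$ if costs are separable and each link's standard deviation is at least a fixed multiple of its absolute mean. We give matching examples for each bound.

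Large improvements also arise in simple networks with independent standard normal targets. For fixed link and cost parameters, every $d$-regular network with bounded neighborhood overlap has a factor of order $d/\log d$ (Proposition 2). On projective planes with suitably small uncertainty, even the naive intervention removes almost all of the loss under every correlation structure. The robust intervention removes almost none of it under any (Proposition 3).

In these examples the robust intervention falls behind because it leaves most agents untreated (Theorem 3). The characterization in JLS assumes that every agent is treated (their Property B). In the regular networks above, the treated share is of order $(\log d)/d$. For large $d$, the probability of Property B is exponentially small in the number of agents.

### 1.1 Related Literature

Our results connect work on network interventions, on the timing of ambiguity, and on sparsity.

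**Intervention in networks.** Galeotti et al. (2020) study targeting in a known network. Cianfanelli et al. (2026) let an adversary choose the covariance of shocks after observing the intervention. The closest work is JLS, from whom we take the model and Nature's best response. They fix the target, so the question of admissibility across targets does not arise there.

**Timing of ambiguity.** That independent randomness can hedge ambiguity goes back to Raiffa (1961). It is also known that applying the max–min criterion separately after each observation can be suboptimal beforehand (Augustin, 2003; Seidenfeld, 2004; Grünwald and Halpern, 2011). Aradillas Fernández et al. (2024) and Lim (2026) compare the two timings under partial identification. We add strict domination in the network model and the exact size of the gap. We know of no earlier bounds on this gap when variances are known and correlations are not.

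**Sparsity.** Liu and Zeng (2016) and Pham et al. (2018) show that correlation ambiguity concentrates portfolios on few assets. Our Theorem 1(b) is a standard saddle-point argument of the kind used in the latter. The worst-case penalty of JLS is a weighted exclusive lasso (Zhou et al., 2010) with overlapping groups. For disjoint groups, Campbell and Allen (2015) derive the degrees-of-freedom formula that we adapt to count treated agents. We also borrow the expansion in entrywise powers of a correlation matrix from the analysis of semidefinite relaxations (Nesterov, 1998; Briët et al., 2010), and a thresholding bound from Chandrasekaran et al. (2012).

## 2 Model

### 2.1 Environment and Robust Objective

**Notation.** For a vector $x$, $|x|$ is its entrywise absolute value and $\|x\|$ its Euclidean norm. For a matrix $A$, $A^j$ is the $j$th column, $\|A\|_F$ the Frobenius norm, and $\|A\|_*$ the sum of the singular values. Logarithms are natural, and $t_+=\max\{t,0\}$.

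**Network and uncertainty.** There are $n$ agents and a random $n\times n$ influence matrix $G$. The DM knows the matrix of means $\bar G=(m_{ij})$ and the matrix of standard deviations $V=(v_{ij})$. The link from $j$ to $i$ is *uncertain* if $v_{ij}>0$. The covariance matrix of row $i$ can be any element of
$$\mathcal B_i=\{B_i\succeq0:\ (B_i)_{jj}=v_{ij}^2\text{ for all }j\}.$$
The uncertainty set $\mathcal B=\sum_i\mathcal B_i$ is convex and compact.

**Gain.** Given a target $z$, a reference allocation $x^0$ and a cost matrix $C\succeq0$, the loss from intervention $x$ is $\mathrm E\|Gx-z\|^2+\|C^{1/2}(x-x^0)\|^2$. Put
$$M=\bar G^{\mathsf T}\bar G,\qquad H=M+C,\qquad \varphi=\bar G^{\mathsf T}z+Cx^0.$$
We assume $H\succ0$ throughout. This holds in particular if $\bar G$ is invertible, which is Property A of JLS. The *gain* is the reduction in loss relative to $x=0$:
$$g(x,B;\varphi)=2\langle\varphi,x\rangle-\langle x,(H+B)x\rangle .$$
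It equals $-2f$, where $f$ is the objective in equation (3) of JLS.

**Robust intervention.** As JLS show, $\max_{B\in\mathcal B}\langle x,Bx\rangle=\|V|x|\|^2$. Indeed, $|(B_i)_{jl}|\le v_{ij}v_{il}$, and perfectly correlated shocks with the signs of $x$ attain the bound. The worst-case gain is therefore $2\langle\varphi,x\rangle-Q(x)$, where
$$Q(x)=\langle x,Hx\rangle+\|V|x|\|^2 .$$
Its unique maximizer $x^*(\varphi)$ is the *robust intervention*. We write $\gamma(\varphi)$ for the maximum.

### 2.2 Random Targets and Intervention Rules

Let $z$ be random and independent of $G$, with $0<\mathrm E\|\varphi\|^2<\infty$. The DM observes $z$ before acting. A *rule* is a square-integrable function $y(\varphi)$. Its expected gain under $B$ is
$$U(y,B)=\mathrm E\,g(y(\varphi),B;\varphi).$$
Holding $B$ fixed across targets agrees with the partial-identification reading of $\mathcal B$ in Online Appendix OC.2 of JLS. We compare
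$$\Gamma=\mathrm E\,\gamma(\varphi)\qquad\text{and}\qquad W=\sup_y\min_{B\in\mathcal B}U(y,B).$$
Thus $\Gamma$ is the average guarantee of JLS, and $W$ is the best guarantee of any rule.

Lemma A1 shows that $\gamma(\varphi)=\langle\varphi,x^*\rangle$. Since $\gamma(\varphi)\le g(x^*,B;\varphi)\le2\langle\varphi,x^*\rangle$,
$$\Gamma\le U(x^*,B)\le2\Gamma\qquad\text{for all }B\in\mathcal B.\tag{1}$$
Hence even the most favorable correlations cannot make up for a small $\Gamma$.

## 3 Analysis

Subsection 3.1 states the main results. Subsection 3.2 bounds $W$ and $\Gamma$ by network statistics, and Subsection 3.3 applies these bounds to three topologies. Proofs are in the appendices.

### 3.1 Main Theorems: Inadmissibility and Sharp Bounds

**Theorem 1.**

*(a) (Inadmissibility.) Suppose that $\varphi$ has full support in $\mathbb R^n$ and some agent has at least two uncertain incoming links. Let $L=\mathrm E[x^*\varphi^{\mathsf T}]\,\mathrm E[\varphi\varphi^{\mathsf T}]^{-1}$. Then $U(L\varphi,B)>U(x^*,B)$ for every $B\in\mathcal B$.*

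*(b) (Optimal rule.) For any distribution of targets,*
$$W=\min_{B\in\mathcal B}\mathrm E\langle\varphi,(H+B)^{-1}\varphi\rangle .$$
*If $B^\circ$ is a minimizer, the linear rule $x^\circ=(H+B^\circ)^{-1}\varphi$ guarantees $W$.*

By (1), $x^\circ$ gains at least $W/(2\Gamma)$ times as much as $x^*$ under every $B$. Under $B^\circ$, no rule gains more than $W/\Gamma$ times as much as $x^*$. So $W/\Gamma$ measures the improvement in the guarantee exactly, and the best uniform improvement to within a factor of two.

To bound this ratio, let $\xi$ be standard normal. For $\theta>0$, let $\tau>0$ be the unique solution of the first equation below, and define $p(\theta)$ by the second:
$$\tau=\theta\,\mathrm E(|\xi|-\tau)_+,\qquad p(\theta)=\Pr(|\xi|>\tau).\tag{2}$$

**Theorem 2.** *Suppose that each agent has at most $d\ge2$ uncertain incoming links.*

*(a) For any distribution of targets, $W/\Gamma\le d$.*

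*(b) If $\varphi$ is centered Gaussian, then $W/\Gamma\le1+\frac2\pi(d-1)$.*

*(c) If $\varphi$ is centered Gaussian and $H$ is diagonal, then $W/\Gamma\le1/p(d-1)$.*

*(d) If $\varphi$ is centered Gaussian, $C$ is diagonal, and $v_{ij}\ge\eta|m_{ij}|$ for all $i,j$, where $\eta>0$, then*
$$\frac W\Gamma\le\rho(d,\eta):=\frac{\beta}{p((d-1)/\beta)},\qquad\beta=1+\eta^{-2}.$$

*The constants in (a), (b) and (c) are best possible for every $d$. For fixed $\eta$ and $d\to\infty$, both $\rho(d,\eta)$ and the supremum of $W/\Gamma$ in (d) equal $(1+o(1))\,d/(2\log d)$. All sharpness claims remain true under Property A.*

| $d$ | (a) General targets | (b) Centered Gaussian | (c) Centered Gaussian, diagonal $H$ |
|---|---|---|---|
| 2 | 2 | 1.64 | 1.51 |
| 10 | 10 | 6.73 | 3.93 |
| 100 | 100 | 64.0 | 19.3 |

Table 1: The supremum of $W/\Gamma$, rounded.

The threshold $\tau$ behind (c) coincides with Huber's (1964) tuning constant for contamination level $1/d$. A nonzero mean does not change the leading terms as $d\to\infty$.

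**Corollary 1.** *If $\varphi$ is Gaussian with an arbitrary mean, then (b), (c) and (d) hold with each bound $\rho$ replaced by $(1+\sqrt\rho)^2$.*

**Proof sketch of Theorem 2.** We convert $x^\circ$ into a rule that withstands a Nature who sees the target. The new rule applies a fixed odd function to each standardized coordinate of $x^\circ$. The Hermite expansion of its exposure involves entrywise powers of the correlation matrix of $x^\circ$. These powers are themselves feasible link correlations, so $x^\circ$ has already paid for every nonconstant term. Only the constant term carries a factor $d$, and soft thresholding makes it small. For sharpness in (a)–(c), we let every set of $d$ agents influence its own receiver.

### 3.2 Two Network Statistics

Suppose that no column of $V$ is zero. Let $a_j=V^j/\|V^j\|$ and define
$$\frac1\alpha=\min\Big\{\Big\|\sum_j\omega_ja_j\Big\|^2:\ \omega\ge0,\ \sum_j\omega_j=1\Big\}.$$
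Since the $a_j$ are nonnegative unit vectors, $1\le\alpha\le n$. The statistic $\alpha$ is an effective number of agents whose risks do not overlap, in the spirit of Motzkin and Straus (1965).

**Proposition 1.** *Let $z\sim N(0,I)$ and $x^0=0$, and suppose that no column of $V$ is zero.*

*(a) $W\ge\|\bar G\|_*^2/(\operatorname{tr}H+\|V\|_F^2)$.*

*(b) If $\|V^j\|\ge\eta\|\bar G^j\|$ for all $j$, where $\eta>0$, then*
$$\Gamma\le\Delta:=\frac{\alpha}{\eta^2}\Big(1+\sqrt{2\log(n/\alpha)}\Big)^2 .$$

*(c) If $v_{ij}=\eta|m_{ij}|$ for all $i,j$ and $C=0$, then $\Gamma\ge\alpha/(1+\eta^2)$.*

With proportional uncertainty, fixed $\eta$ and no costs, $\Gamma$ thus equals $\alpha$ up to a logarithmic factor. The guarantee $W$ can be of order $n$ even when $\alpha$ is bounded.

### 3.3 Applications

Unless stated otherwise, $z\sim N(0,I)$ and $x^0=0$. The expected loss from inaction is then $n$.

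#### 3.3.1 The $d$-Regular Network: A Maximal Order of Improvement

Let $A$ be a $0$–$1$ matrix whose row and column sums all equal $d\ge2$. Following Subsection 3.2.1 of JLS, with the mean link weight normalized to one, let $\bar G=A$, $V=\eta A$ and $C=cI$. The *overlap* $\lambda=\max_{j\ne l}M_{jl}$ is the largest number of receivers shared by two agents. For example, $\lambda=1$ in an undirected graph without four-cycles. Put
$$\kappa=(1+\lambda)\Big(1+\eta^2+\frac cd\Big),\qquad\varepsilon_d=\frac{(1+\sqrt{2\log d})^2}{\eta^2d}.\tag{3}$$

**Proposition 2.** *In every such network,*
$$W\ge\frac n\kappa\qquad\text{and}\qquad\frac{n}{\kappa\,\rho(d,\eta)}\le\Gamma\le\Delta=n\varepsilon_d .$$
*Hence $W/\Gamma=\Theta(d/\log d)$ for fixed $\lambda,\eta,c$. If instead $z\sim N(\bar z,\sigma^2I)$ with $\sigma>0$, there is an affine rule $y$ such that, for every $B\in\mathcal B$,*
$$U(y,B)-U(x^*,B)\ge n\sigma^2\left(\frac1\kappa-\sqrt{\varepsilon_d\Big(1+\frac{\|\bar z\|^2}{n\sigma^2}\Big)}\right).\tag{4}$$

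Inequality (4) covers perturbations of the uniform target $\bar z=\mathbf 1$ used by JLS. For fixed $\sigma,\lambda,\eta,c$ and large $d$, the robust intervention forgoes a constant amount per agent, whatever the true correlations are.

#### 3.3.2 The Projective Plane: The Naive Intervention Wins

Let $d-1$ be a prime power, and let $A$ be the incidence matrix of a projective plane of order $d-1$. Then $n=d^2-d+1$ and $A^{\mathsf T}A=(d-1)I+\mathbf 1\mathbf 1^{\mathsf T}$. Take $c=0$. The *naive intervention* of JLS, which ignores uncertainty, is $x^N=H^{-1}\varphi$.

**Proposition 3.** *For every $B\in\mathcal B$,*
$$\frac{U(x^N,B)}n\ge1-\frac{\eta^2d}{d-1}\qquad\text{and}\qquad\frac{U(x^*,B)}n\le2\varepsilon_d .$$
*If $\eta=d^{-1/4}$ and $d\to\infty$, the first bound tends to one and the second to zero.*

JLS prove that the value of robust over naive intervention is nonnegative when Nature's choice may depend on the target. Here the comparison is reversed under every fixed correlation structure.

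#### 3.3.3 The Star Network: One Exposed Hub

Let $m_{jj}=m_{1j}=1$ for all $j$, let all other means be zero, and take $V=\eta\bar G$ and $C=0$. Each allocation affects its recipient and the hub.

**Proposition 4.** *In the star, $W\ge n/(2+2\eta^2)$ and $\Gamma\le\Delta\le2\eta^{-2}(1+\sqrt{2\log n})^2$.*

A single agent who is exposed to everyone thus holds the total gain of the robust intervention to order $\log n$.

## 4 Neglected Agents

### 4.1 The Number of Treated Agents

Let $S=\{j:x_j^*\ne0\}$. Property B of JLS says that $|S|=n$. We consider two classes of environments, both with $x^0=0$ and $\eta>0$:

- **(N1)** $\bar G$ is any invertible nonnegative matrix, $V=\eta\bar G$ and $C=0$. Here we set $\kappa=\max\{2,1+\eta^2\}$.
- **(N2)** The network is $d$-regular as in Subsection 3.3.1, and $\kappa$ is given by (3).

**Theorem 3.** *Assume (N1) or (N2).*

*(a) If $z\sim N(0,I)$, then $\Gamma\le\mathrm E|S|\le\kappa\Gamma$.*

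*(b) If in addition $\Gamma\le n/(100\kappa)$, then Property B holds with probability at most $2e^{-n/(8\kappa)}$.*

*(c) If $z\sim N(\bar z,\sigma^2I)$ with $\sigma>0$, then $\mathrm E|S|\le\frac\kappa2\sqrt{\Delta\,(n+\|\bar z\|^2/\sigma^2)}$.*

Part (a) says that the guarantee of the robust intervention equals, up to the factor $\kappa$, the number of agents it treats.

### 4.2 Applications: Revisited

**Regular networks.** For fixed $\lambda,\eta,c$, the expected treated share is $\Theta((\log d)/d)$, and part (b) applies for all large $d$. At the uniform target, JLS find that everyone is treated. After independent normal perturbations of any fixed size, part (c) bounds the expected treated share by $O(\sqrt{(\log d)/d})$.

**Star network.** For fixed $\eta$, only $O(\log n)$ agents are treated on average.

These findings concern a different limit from the genericity result for Property B in JLS (their Proposition A2). That result holds the uncertainty set fixed and sends the smallest eigenvalue of $H$ to infinity. We hold relative link uncertainty fixed and let connectivity grow.

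## 5 Conclusion

When targets vary independently of the network, solving the max–min problem target by target can give up most of the achievable gain. We have determined the largest possible shortfall in several classes of environments, and have shown that regular networks and stars reach the worst order for their class. The remedy is a linear rule that needs only the second moments of the target. Our analysis covers the one-shot outcome $Gx$. Correlations that respond partly to the target, and outcomes with higher-order interactions, remain to be studied.

## References

Aradillas Fernández, A., Montiel Olea, J. L., Qiu, C., Stoye, J., and Tinda, S. (2024). Robust Bayes treatment choice with partial identification. arXiv:2408.11621.

Augustin, T. (2003). On the suboptimality of the generalized Bayes rule and robust Bayesian procedures from the decision theoretic point of view. *Proceedings of ISIPTA '03*.

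Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Briët, J., de Oliveira Filho, F. M., and Vallentin, F. (2010). The positive semidefinite Grothendieck problem with rank constraint. arXiv:0910.5765.

Campbell, F. and Allen, G. (2015). Within group variable selection through the exclusive lasso. arXiv:1505.07517.

Chandrasekaran, V., Recht, B., Parrilo, P. A., and Willsky, A. S. (2012). The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12:805–849.

Cianfanelli, L., Damonte, L., Como, G., and Fagnani, F. (2026). Targeting interventions for volatility reduction in network systems, Part II: Correlated shocks. arXiv:2612.02154.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Galeotti, A., Golub, B., and Goyal, S. (2020). Targeting interventions in networks. *Econometrica*, 88(6):2445–2471.

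Grünwald, P. D. and Halpern, J. Y. (2011). Making decisions using sets of probabilities: Updating, time consistency, and calibration. *Journal of Artificial Intelligence Research*, 42:393–426.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1):73–101.

Jeong, D., Lim, T., and Shin, E. (2026). Robust intervention in networks. Version of May 26, 2026. arXiv:2501.00235.

Lim, C. (2026). Partially identified ambiguity. arXiv:2602.07634.

Liu, J. and Zeng, X. (2016). Correlation ambiguity. *Working Paper*.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

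Pham, H., Wei, X., and Zhou, C. (2018). Portfolio diversification and model uncertainty: A robust dynamic mean-variance approach. arXiv:1809.01464.

Raiffa, H. (1961). Risk, ambiguity, and the Savage axioms: Comment. *Quarterly Journal of Economics*, 75(4):690–694.

Seidenfeld, T. (2004). A contrast between two decision rules for use with (convex) sets of probabilities. *Synthese*, 140:69–88.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151.

Zhou, Y., Jin, R., and Hoi, S. C. H. (2010). Exclusive lasso for multi-task feature selection. *Proceedings of AISTATS*.

## A Preliminaries

We use four standard facts.

- **(F1)** The normalized Hermite polynomials $(h_k)_{k\ge0}$ form an orthonormal basis of $L^2$ of the standard normal law. If $\xi,\xi'$ are jointly Gaussian standard normals with correlation $r$, then $\mathrm E[h_k(\xi)h_l(\xi')]$ equals $r^k$ if $k=l$ and zero otherwise (O'Donnell, 2014, Chapter 11).
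- **(F2)** If $\xi\sim N(0,I)$ and $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then $\mathrm E\langle\xi,F(\xi)\rangle=\mathrm E\operatorname{tr}DF(\xi)$ (Stein, 1981).
- **(F3)** If $\xi\sim N(0,I)$ and $u$ is $1$-Lipschitz, then $\Pr(u(\xi)\ge\mathrm Eu(\xi)+t)\le e^{-t^2/2}$ for $t\ge0$ (Boucheron et al., 2013, Theorem 5.6).
- **(F4)** Lipschitz maps that agree on a measurable set have the same derivative almost everywhere on it. If $T:\mathbb R^n\to\mathbb R^n$ is Lipschitz and injective and $u\ge0$ is integrable, then $\int u(T(z))\,|\det DT(z)|\,dz\le\int u$ (Evans and Gariepy, 1992, Chapter 3).

**Lemma A1.**

*(i) $x=x^*(\varphi)$ if and only if $(\varphi-Hx)_j=t_j\,(V^{\mathsf T}V|x|)_j$ for all $j$, for some $t_j\in[-1,1]$ with $t_j=\operatorname{sgn}x_j$ whenever $x_j\neq0$.*

*(ii) If $x=x^*(\varphi)$ and $x'=x^*(\varphi')$, then $\langle x-x',H(x-x')\rangle\le\langle\varphi-\varphi',x-x'\rangle$. In particular, $x^*$ is Lipschitz.*

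*(iii) $\gamma(\varphi)=\langle\varphi,x^*\rangle=Q(x^*)=\max_{Q(x)\le1}\langle\varphi,x\rangle^2$.*

*(iv) For every rule $y$ that is not almost surely zero,*
$$\Gamma\ge\frac{(\mathrm E\langle\varphi,y\rangle)^2}{\mathrm EQ(y)},\qquad W\ge\frac{(\mathrm E\langle\varphi,y\rangle)^2}{\max_B\mathrm E\langle y,(H+B)y\rangle}.$$

*Proof.* The function $\frac12\|V|x|\|^2$ is convex because $V$ is nonnegative. Its directional derivative along $u$ is $\sum_j(V^{\mathsf T}V|x|)_j\,\tilde u_j$, where $\tilde u_j=u_j\operatorname{sgn}x_j$ if $x_j\ne0$ and $\tilde u_j=|u_j|$ otherwise. Hence (i) is the condition that $\varphi-Hx$ be a subgradient. Monotonicity of subgradients gives (ii). Parts (iii) and (iv) follow by optimizing over scalar multiples of $x$ and of $y$. ∎

**Lemma A2.** *Let $\xi$ be standard normal and $e=(|\xi|-\tau)_+$. For every $\tau\ge0$, $\mathrm Ee^2\le\exp(-\tau^2/2)$. If $\tau$ solves (2), then*
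$$\mathrm E[|\xi|e]=\mathrm Ee^2+\theta(\mathrm Ee)^2=\mathrm Ee^2+\tau^2/\theta=p(\theta).$$
*Moreover, $p(\theta)\sim2(\log\theta)/\theta$ as $\theta\to\infty$.*

*Proof.* For $t\ge0$, the normal density at $t+\tau$ is at most $\exp(-\tau^2/2)$ times its value at $t$. This gives the first claim. Integration by parts gives $\mathrm E[|\xi|e]=p(\theta)$. The other identities follow from $|\xi|e=e^2+\tau e$ and $\tau=\theta\,\mathrm Ee$.

As $\theta\to\infty$ we have $\tau\to\infty$. The normal tail expansions give $\mathrm Ee\sim p/\tau$ and $\log(1/p)\sim\tau^2/2$. Therefore $\theta p\sim\tau^2$ and $\log\theta\sim\tau^2/2$. ∎

**Lemma A3.** *If $N\succeq0$ is nonzero and $K\succ0$, then*
$$\operatorname{tr}(NK^{-1})\ge\frac{(\operatorname{tr}N^{1/2})^2}{\operatorname{tr}K}\ge\frac{(\operatorname{tr}N)^3}{\operatorname{tr}(N^2)\,\operatorname{tr}K}.$$
*In particular, in the $d$-regular network, let $N$ be a $k\times k$ principal submatrix of $M$ and let $\operatorname{tr}K=k(d+\eta^2d+c)$. Then $\operatorname{tr}(NK^{-1})\ge k/\kappa$, with $\kappa$ as in (3).*

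*Proof.* The first inequality is Cauchy–Schwarz for the matrices $K^{-1/2}N^{1/2}$ and $K^{1/2}$. The second is Hölder's inequality for the eigenvalues of $N$. In the regular network, $M_{jj}=d$ and $\sum_{l\ne j}M_{jl}=d(d-1)$. Hence $\operatorname{tr}N=kd$ and $\operatorname{tr}(N^2)\le k(1+\lambda)d^2$. ∎

## B Proofs

**Proof of Theorem 1.**

*Part (a).* Full support makes $\mathrm E[\varphi\varphi^{\mathsf T}]$ invertible. The residual $u=x^*-L\varphi$ satisfies $\mathrm E[u\varphi^{\mathsf T}]=0$, so
$$U(L\varphi,B)-U(x^*,B)=\mathrm E\langle u,(H+B)u\rangle\ge\mathrm E\langle u,Hu\rangle .$$
If the last term were zero, continuity and full support would give $x^*(\varphi)=L\varphi$ on all of $\mathbb R^n$. By Lemma A1(i), every $x$ is optimal for some $\varphi$. So $L$ would be surjective, and hence injective.

However, $(V^{\mathsf T}V)_{jl}>0$ for some $j\ne l$. Take $x$ to be the $l$th coordinate vector and vary $t_j$ in Lemma A1(i). The same $x$ is then optimal for a nondegenerate segment of vectors $\varphi$, a contradiction.

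*Part (b).* A minimizer $B^\circ$ exists by compactness. Against $B^\circ$, the rule $x^\circ$ maximizes $g$ for each $\varphi$. Hence
$$W\le U(x^\circ,B^\circ)=\mathrm E\langle\varphi,(H+B^\circ)^{-1}\varphi\rangle .$$
The derivative of the minimized function at $B^\circ$ in the direction $B-B^\circ$ is $-\mathrm E\langle x^\circ,(B-B^\circ)x^\circ\rangle$. It is nonnegative for every $B\in\mathcal B$, so $U(x^\circ,B)\ge U(x^\circ,B^\circ)$. ∎

**Proof of Theorem 2.** Write $X=x^\circ(\varphi)$ and $\sigma_j^2=\mathrm EX_j^2$. Let
$$r_i=\max_{B_i\in\mathcal B_i}\mathrm E\langle X,B_iX\rangle,\qquad r=\sum_ir_i .$$
The proof of Theorem 1(b) shows that $B^\circ$ maximizes $\mathrm E\langle X,BX\rangle$. Therefore
$$W=\mathrm E\langle\varphi,X\rangle=\mathrm E\langle X,HX\rangle+r.\tag{5}$$
Choosing $B_i$ diagonal gives $\sum_jv_{ij}^2\sigma_j^2\le r_i$.

*Step 1: The bound in (a).* By Cauchy–Schwarz, $\mathrm E(\sum_jv_{ij}|X_j|)^2\le d\,r_i$. Thus $\mathrm EQ(X)\le dW$, and Lemma A1(iv) gives $\Gamma\ge W/d$.

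*Step 2: A variance inequality.* Let $\varphi$ be centered Gaussian. Write $X_j=\sigma_j\xi_j$ with $\xi_j$ standard normal, using an auxiliary independent normal if $\sigma_j=0$. Let $R$ be the correlation matrix of $(\xi_j)$. We claim that if $u$ is square-integrable and $|b_j|\le v_{ij}$ for all $j$, then
$$\operatorname{Var}\Big(\sum_jb_j\sigma_ju(\xi_j)\Big)\le r_i\operatorname{Var}u(\xi).\tag{6}$$
Expand $u=\sum_ku_kh_k$. By (F1), the left side equals
$$\sum_{k\ge1}u_k^2\sum_{j,l}b_jb_l\sigma_j\sigma_l(R_{jl})^k .$$
For $k\geq 1$, the matrix with entries $b_jb_l(R_{jl})^{k-1}$, where $0^0=1$, is positive semidefinite by the Schur product theorem. Adding $\operatorname{diag}(v_{ij}^2-b_j^2)$ to it gives an element of $\mathcal B_i$. Since $\mathrm E[X_jX_l]=\sigma_j\sigma_lR_{jl}$, each inner sum is at most $r_i$. This proves (6).

*Step 3: The bounds in (b), (c) and (d).* Let $h$ be odd and square-integrable with $\mathrm E[\xi h(\xi)]=1$. Put $\mu_1=\mathrm E|h(\xi)|$ and $\mu_2=\mathrm Eh(\xi)^2$, and define the rule $y_j=\sigma_jh(\xi_j)$.

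Each $\varphi_j$ is a multiple of $\xi_j$ plus an independent centered variable. Hence $\mathrm E\langle\varphi,y\rangle=\mathrm E\langle\varphi,X\rangle=W$, and Lemma A1(iv) gives
$$W/\Gamma\le\mathrm EQ(y)/W.$$
Apply (6) with $u=|h|$, and use $(\sum_jv_{ij}\sigma_j)^2\le d\,r_i$ to bound the squared mean. Summing over $i$ yields
$$\mathrm E\|V|y|\|^2\le\big(\mu_2+(d-1)\mu_1^2\big)\,r.\tag{7}$$

For (b), take $h(\xi)=\xi$. Then $y=X$, $\mu_2=1$ and $\mu_1^2=2/\pi$, so (5) and (7) give the bound.

For (c) and (d), take $h(\xi)=\operatorname{sgn}(\xi)(|\xi|-\tau)_+/p(\theta)$, with $\tau$ as in (2). By Lemma A2, $\mathrm E[\xi h(\xi)]=1$ and $\mu_2+\theta\mu_1^2=1/p(\theta)$.

In (c), $\mathrm E\langle y,Hy\rangle=\mu_2\mathrm E\langle X,HX\rangle$. So $\mathrm EQ(y)\le(\mu_2+(d-1)\mu_1^2)W$, and we choose $\theta=d-1$.

In (d), $\mathrm E\langle y,Cy\rangle=\mu_2\mathrm E\langle X,CX\rangle$. Since $\mathrm Ey=0$, inequality (6) with $u=h$ and $b_j=\eta m_{ij}$ gives $\mathrm E\|\bar Gy\|^2\le\eta^{-2}\mu_2r$. So $\mathrm EQ(y)\le(\beta\mu_2+(d-1)\mu_1^2)W$, and we choose $\theta=(d-1)/\beta$. Lemma A2 gives $\rho(d,\eta)\sim d/(2\log d)$.

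*Step 4: The extremal network.* Take $k>d$ agents, called senders, and one further agent for each $d$-element set of senders. That agent has an uncertain link from each member of its set, with variance $1/\binom{k-1}{d-1}$. There are no other uncertain links. Let $\bar G=mI$ with $m>0$, and let $x^0=0$. Property A holds, and any law of $\varphi$ arises from $z=\varphi/m$.

Put $\delta=(d-1)/(k-1)$. With sums running over senders,
$$\|V|x|\|^2=(1-\delta)\sum_jx_j^2+\delta\Big(\sum_j|x_j|\Big)^2.\tag{8}$$
Every $B\in\mathcal B$ has $B_{jj}=1$ and $|B_{jl}|\le\delta$ for distinct senders $j,l$. In Steps 5 and 6, $\varphi$ vanishes outside the senders.

*Step 5: Sharpness of (a) and (c).* Let $C=0$, and let the senders' $\varphi_j$ be independent with mean zero and variance one. Any $K\succ0$ satisfies $(K^{-1})_{jj}\ge1/K_{jj}$, so Theorem 1(b) gives $W\ge k/(1+m^2)$.

For (a), let the $\varphi_j$ be random signs. Expression (8) is at least $\frac dk(\sum_j|x_j|)^2$, so $\gamma(\varphi)\le k/d$. Now let $m\to0$.

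For (c), let the $\varphi_j$ be normal. Take $\tau$ from (2) with $\theta=d-1$, and put $e_j=(|\varphi_j|-\tau)_+$. Then $\langle\varphi,x\rangle\le\tau\sum_j|x_j|+\sum_je_j|x_j|$. Completing squares against (8) gives
$$\gamma(\varphi)\le\frac{\tau^2}\delta+\frac{\sum_je_j^2}{1-\delta}.$$
By Lemma A2, $\limsup_{k\to\infty}\Gamma/k\le\tau^2/(d-1)+\mathrm Ee_1^2=p(d-1)$. Again let $m\to0$.

*Step 6: Sharpness of (b).* Fix $\ell\geq 1$. Choose $u_1,u_2,\ldots\in\mathbb R^\ell$ such that, as $k\to\infty$,
$$\frac1k\sum_{j\le k}u_ju_j^{\mathsf T}\to I,\qquad\frac1k\sum_{j\le k}|\langle b,u_j\rangle|\to\sqrt{2/\pi}\quad\text{uniformly over }\|b\|=1.$$
Almost every sequence of independent standard normal vectors qualifies. Uniformity holds because the second averages converge on a countable dense set of $b$ and have bounded Lipschitz constants.

Let $\mathcal E$ be the subspace of vectors with $x_j=\langle b,u_j\rangle$ on the senders, for some $b$, and zeros elsewhere. By (8), uniformly on $\mathcal E$,
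$$\|V|x|\|^2\ge\Big(1+\frac2\pi(d-1)-o(1)\Big)\|x\|^2.\tag{9}$$
Let $\varphi_j=\langle\zeta,u_j\rangle$ on the senders, where $\zeta\sim N(0,I_\ell)$. Let $C=\Lambda P$, where $\Lambda>0$ and $P$ is the orthogonal projection onto $\mathcal E^\perp$. Put $T=\mathrm E\|\varphi\|^2=k\ell(1+o(1))$.

Since $\sum_{j,l}\langle u_j,u_l\rangle^2=k^2\ell(1+o(1))$, Cauchy–Schwarz gives
$$\delta\sum_{j\ne l}|\langle u_j,u_l\rangle|\le(d-1)k\sqrt\ell\,(1+o(1)).$$
Apply Lemma A1(iv) to the rule $y=\varphi$, which lies in $\mathcal E$. Uniformly in $\Lambda$,
$$W\ge\frac{T}{1+m^2+(d-1)/\sqrt\ell+o(1)}.$$

Next fix $k$ and let $\Lambda\to\infty$. Lemma A1(iii) gives $\|x^*\|\le\|\varphi\|/m^2$ and $\Lambda\|Px^*\|^2\le\gamma(\varphi)\le\|\varphi\|^2/m^2$. Every limit point of $x^*$ therefore lies in $\mathcal E$, and
$$\limsup_{\Lambda\to\infty}\gamma(\varphi)\le\max_{x\in\mathcal E}\big(2\langle\varphi,x\rangle-\|V|x|\|^2\big).$$
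By (9) and Fatou's lemma, with dominating function $\|\varphi\|^2/m^2$,
$$\limsup_{\Lambda\to\infty}\Gamma\le\frac{T}{1+\frac2\pi(d-1)-o(1)}.$$
Letting $k\to\infty$, then $\ell\to\infty$ and $m\to0$, proves sharpness.

*Step 7: Sharpness of (d).* Take $n=d$, $\bar G=I$, $C=0$, $v_{ij}=\eta$ for all $i,j$, and $z\sim N(0,I)$. Then $\alpha=1$ and $\|V^j\|=\eta\sqrt d\,\|\bar G^j\|$. Proposition 1, whose proof does not use Theorem 2, gives
$$W\ge\frac d{1+\eta^2d},\qquad\Gamma\le\frac{(1+\sqrt{2\log d})^2}{\eta^2d}.$$
The ratio of these bounds is $(1+o(1))\,d/(2\log d)$. ∎

**Proof of Corollary 1.** Write $\varphi=\bar\varphi+\varphi_0$ with $\varphi_0$ centered, and let $\Gamma_0$ and $W_0$ be the values for $\varphi_0$. The function $\gamma$ is convex and even, and $\varphi_0$ is symmetric. Hence $\Gamma\ge\gamma(\bar\varphi)$ and
$$\Gamma=\tfrac12\mathrm E\big[\gamma(\varphi_0+\bar\varphi)+\gamma(\varphi_0-\bar\varphi)\big]\ge\Gamma_0 .$$
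Let $B'$ and $B''$ be minimizers in Theorem 1(b) for the constant $\bar\varphi$ and for $\varphi_0$. The minimal values are $\gamma(\bar\varphi)$ and $W_0$. For $0<t<1$ and $B=tB'+(1-t)B''$, the matrix $H+B$ dominates both $t(H+B')$ and $(1-t)(H+B'')$. Therefore
$$W\le\frac{\gamma(\bar\varphi)}t+\frac{W_0}{1-t}\le\Big(\frac1t+\frac\rho{1-t}\Big)\Gamma.$$
Take $t=1/(1+\sqrt\rho)$. ∎

**Proof of Proposition 1.**

*Part (a).* Here $\mathrm E[\varphi\varphi^{\mathsf T}]=M$, so $W=\min_B\operatorname{tr}(M(H+B)^{-1})$. Every $B\in\mathcal B$ has trace $\|V\|_F^2$. Apply Lemma A3.

*Part (b).* Let $q=\sum_j\omega_ja_j$ attain the minimum defining $\alpha$. It is the point of least norm in the convex hull of the $a_j$, so $\langle a_j,q\rangle\ge\|q\|^2=1/\alpha$ for all $j$.

Let $\tau=\sqrt{2\log(n/\alpha)}$. For $u\in\mathbb R^n$, define
$$e_j=\Big(\frac{\eta|\langle\bar G^j,u\rangle|}{\|V^j\|}-\tau\Big)_+,\qquad w(u)=\frac1\eta\Big(\tau\alpha q+\max_je_ja_j\Big),$$
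where the maximum is entrywise. Because the $a_j$ are nonnegative unit vectors, $\langle a_j,\eta w\rangle\ge\tau+e_j$. Thus $\langle V^j,w\rangle\ge|\langle\bar G^j,u\rangle|$ for all $j$, and
$$\langle u,\bar Gx\rangle\le\|w(u)\|\,\|V|x|\|\qquad\text{for all }x.\tag{10}$$
Also $\eta\|w\|\le\tau\sqrt\alpha+(\sum_je_j^2)^{1/2}$.

If $u\sim N(0,I)$, each $\eta\langle\bar G^j,u\rangle/\|V^j\|$ is centered normal with variance at most one. Lemma A2 then gives $\mathrm E\sum_je_j^2\le n\exp(-\tau^2/2)=\alpha$. By Minkowski's inequality,
$$\mathrm E\|w(u)\|^2\le\Delta.\tag{11}$$
Finally, (10) implies $\gamma(\bar G^{\mathsf T}z)\le\|w(z)\|^2$.

*Part (c).* Let $\xi_j=\varphi_j/\|\bar G^j\|$, which is standard normal, and let $y_j=\omega_j\xi_j/\|\bar G^j\|$. Then $\mathrm E\langle\varphi,y\rangle=1$. Since $\mathrm E|\xi_j\xi_l|\le1$ and $\langle a_j,a_l\rangle\ge0$,
$$\mathrm EQ(y)\le(1+\eta^2)\,\mathrm E\Big\|\sum_j\omega_j|\xi_j|a_j\Big\|^2\le\frac{1+\eta^2}\alpha .$$
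Apply Lemma A1(iv). ∎

We record one consequence. Under the assumption on $V$ in part (b), let $x^0=0$ and $z=\bar z+\sigma\xi$ with $\xi\sim N(0,I)$. By Lemma A1(iii),
$$\|V|x^*|\|^2\le\langle z,\bar Gx^*\rangle-\|\bar Gx^*\|^2\le\|z\|^2/4 .$$
Together with (10), (11) and Cauchy–Schwarz, this gives
$$\mathrm E\langle\xi,\bar Gx^*\rangle\le\tfrac12\sqrt{\Delta\,(n\sigma^2+\|\bar z\|^2)}.\tag{12}$$

**Proof of Proposition 2.** The coordinates of any convex combination of the $a_j$ sum to $\sqrt d$, so its squared norm is at least $d/n$. Uniform weights attain this value. Hence $\alpha=n/d$ and $\Gamma\le\Delta=n\varepsilon_d$. Lemma A3 with $N=M$ and $K=H+B$ gives $W\ge n/\kappa$. Theorem 2(d) gives the lower bound on $\Gamma$ and the upper bound on $W/\Gamma$.

For (4), write $z=\bar z+\sigma\xi$, $\bar\varphi=\bar G^{\mathsf T}\bar z$ and $\bar x=\mathrm Ex^*$. Let $x^\circ$ be the optimal linear rule for standard normal targets, and put $y=\bar x+x^\circ(\varphi-\bar\varphi)$. The cross terms have mean zero, so
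$$U(y,B)\ge g(\bar x,B;\bar\varphi)+\sigma^2n/\kappa .$$
By Jensen's inequality,
$$U(x^*,B)\le g(\bar x,B;\bar\varphi)+2\sigma\,\mathrm E\langle\xi,\bar Gx^*\rangle .$$
Subtract and use (12). ∎

**Proof of Proposition 3.** The covariance matrix of $x^N$ is $M^{-1}\preceq I/(d-1)$, and $\operatorname{tr}B=n\eta^2d$. Hence
$$U(x^N,B)=n-\operatorname{tr}(BM^{-1})\ge n-\frac{n\eta^2d}{d-1}.$$
The second bound follows from (1) and Proposition 2. ∎

**Proof of Proposition 4.** The matrix $\bar G$ is triangular with unit diagonal, so it is invertible and $\|\bar G\|_*\ge\operatorname{tr}\bar G=n$. Also $\operatorname{tr}H+\|V\|_F^2=(1+\eta^2)(2n-1)$. Each $a_j$ has first coordinate at least $1/\sqrt2$, so $1\le\alpha\le2$. Apply Proposition 1. ∎

**Proof of Theorem 3.** Let $F(z)=\bar Gx^*(\bar G^{\mathsf T}z)$. By Lemma A1(ii), $F$ is Lipschitz and $\langle F(z)-F(z'),z-z'\rangle\ge0$.

*Step 1: The derivative of $F$.* Fix a sign pattern with support $S$. Let $D$ be the diagonal matrix of its nonzero signs, and let $\bar G_S$ consist of the columns indexed by $S$. On the set of targets for which $x^*$ has this pattern, Lemma A1(i) gives $F(z)=Jz$, where
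$$J=\bar G_SK^{-1}\bar G_S^{\mathsf T},\qquad K=H_{SS}+D(V^{\mathsf T}V)_{SS}D .$$
We set $J=0$ if $S$ is empty. By (F4), $J$ is the derivative of $F$ almost everywhere on this set. Since $K\succeq M_{SS}$, we have $0\preceq J\preceq I$. As $J$ has rank at most $|S|$, it follows that $\operatorname{tr}J\le|S|$.

*Step 2: $\operatorname{tr}J\ge|S|/\kappa$.* We have $\operatorname{tr}J=\operatorname{tr}(M_{SS}K^{-1})$. Under (N2), the claim is Lemma A3.

Under (N1), write $N=M_{SS}$ and $N'=DND$, so that $K=N+\eta^2N'$. Then $\operatorname{tr}J=\sum_t1/(1+\eta^2t)$, where $t$ runs over the eigenvalues of $N^{-1}N'$, which are positive. Conjugation by $D$ turns $N^{-1}N'$ into its inverse, so the list of eigenvalues is invariant under $t\mapsto1/t$. With $u=t+1/t\ge2$,
$$\frac1{1+\eta^2t}+\frac1{1+\eta^2/t}=\frac{2+\eta^2u}{1+\eta^4+\eta^2u}\ge\min\Big\{\frac2{1+\eta^2},\,1\Big\}=\frac2\kappa .$$
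The inequality holds because the middle expression is monotone in $u$. Summing over $t$ proves the claim.

*Step 3: Parts (a) and (c).* For $z=\bar z+\sigma\xi$, (F2) gives $\sigma\,\mathrm E\operatorname{tr}J=\mathrm E\langle\xi,F(z)\rangle$. If $\bar z=0$ and $\sigma=1$, the right side equals $\Gamma$ by Lemma A1(iii). Steps 1 and 2 then give (a). In general, Step 2 and (12) give (c).

*Step 4: Part (b).* Write $\gamma$ for $\gamma(\bar G^{\mathsf T}z)$. The map $z\mapsto z+F(z)$ is Lipschitz and injective. Its Jacobian determinant is $\det(I+J)\ge2^{\operatorname{tr}J}$, because $1+t\ge2^t$ on $[0,1]$. By Lemma A1(iii), $\|z+F(z)\|^2\le\|z\|^2+3\gamma$. Applying (F4) to the standard normal density yields
$$\mathrm E\big[2^{\operatorname{tr}J}e^{-3\gamma/2}\big]\le1 .$$
Under Property B, $\operatorname{tr}J\ge n/\kappa$. Therefore
$$\Pr\big(|S|=n,\ \gamma\le0.36\,n/\kappa\big)\le e^{-(\log2-0.54)n/\kappa}\le e^{-n/(8\kappa)}.$$

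Finally, $\sqrt\gamma=\max_{Q(x)\le1}\langle z,\bar Gx\rangle$ is $1$-Lipschitz in $z$, since $\|\bar Gx\|^2\le Q(x)$. Its mean is at most $\sqrt\Gamma\le0.1\sqrt{n/\kappa}$. By (F3), $\Pr(\gamma>0.36\,n/\kappa)\le e^{-n/(8\kappa)}$. Adding the two probabilities proves (b). ∎
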